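# The Critical Minibatch Size in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubling the minibatch size halves the number of iterations of a stochastic method, but only up to a point. We ask how far this point can be pushed by a better sampling or a better method. We prove that minimizing a convex Lipschitz function of $d$ variables to accuracy $\epsilon$, using a near-optimal number $\tilde O(\epsilon^{-2})$ of stochastic gradients, requires
$$\tilde\Omega\big(\min\{\epsilon^{-2},\ d^{1/3}\epsilon^{-2/3},\ d^{2/3}\}\big)$$
iterations. The examples and the query points may be chosen by any adaptive rule. Earlier lower bounds stop at $\sqrt d$ iterations. Ours matches known methods whenever $d\ge\epsilon^{-2}$, and so determines, up to logarithmic factors, the largest minibatch size with linear speedup in this regime. We also treat smooth objectives, bounded stochastic gradients and larger sample budgets. In particular, with fresh samples and small $\epsilon$, finishing in $\tilde O(\sqrt d)$ iterations takes $\tilde\Omega(d)$ times more samples than stochastic gradient descent.

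## 1 Introduction

Most supervised learning models are trained by minimizing an average of many loss functions. Since the data sets are large, each iteration looks only at a minibatch of examples. The examples in a minibatch can be processed concurrently, so the number of iterations is a natural model of time, and the number of examples processed is a model of cost.

Csiba and Richtárik [1] used this model of time to show that a good distribution over minibatches can shorten training considerably. Their guarantee concerns one method and one family of samplings. It leads to a broader question: *if the sampling and the method can both be designed freely, how few iterations suffice at essentially no extra cost?*

### 1.1 Strategies for exploiting large minibatches

Consider a convex objective on the unit ball, with stochastic gradients of second moment at most one. About $\epsilon^{-2}$ samples are necessary, and stochastic gradient descent (SGD) attains this with one sample per iteration [2]. Two strategies reduce the number of iterations without materially increasing the number of samples.

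The first is *momentum*. If the objective is $H$-smooth, accelerated minibatch SGD needs $O(\sqrt{H/\epsilon})$ iterations [3].

The second is *randomized smoothing*, which spreads the minibatch over many query points. Duchi, Bartlett and Wainwright [4] obtained $O(d^{1/4}/\epsilon)$ iterations in this way. Bubeck, Jiang, Lee, Li and Sidford [5] improved this to $\tilde O(d^{1/3}\epsilon^{-2/3})$, using more samples. Carmon et al. [6] removed the extra samples by importance weighting, and Jambulapati, Sidford and Tian [7] parallelized the remaining computation.

### 1.2 Known limits

A construction of Nemirovski [8] shows that polynomially many queries per iteration do not improve on the subgradient method during the first $\tilde\Theta(d^{1/3})$ iterations; see also [9, 10]. The work closest to ours is [5], which extended this range to $\tilde\Theta(\sqrt d)$. Its authors, working with exact gradients, conjectured that $d^{1/3}\epsilon^{-2/3}$ is the optimal rate at higher accuracy. They also asked how much work a method of optimal depth needs. The conjectured rate is sometimes quoted as an established lower bound [11], but we know of no proof that goes past $\sqrt d$. Recent bounds for parallel stochastic optimization in $\ell_p$ geometries [12] hold for every local oracle, and so do not exploit the noise.

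## 2 Contributions

We show that the rate $d^{1/3}\epsilon^{-2/3}$ is optimal among sample-efficient stochastic methods whenever $\epsilon^{-2}\le d\le\epsilon^{-4}$. The table gives iteration counts for nonsmooth problems with $\tilde O(\epsilon^{-2})$ samples, omitting logarithms.

| Dimension | Lower bound [5] | Lower bound, this paper | Upper bound [2, 6] |
|---|---|---|---|
| $d\ge\epsilon^{-4}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $\epsilon^{-2}\le d\le\epsilon^{-4}$ | $\sqrt d$ | $d^{1/3}\epsilon^{-2/3}$ | $d^{1/3}\epsilon^{-2/3}$ |
| $d\le\epsilon^{-2}$ | $\sqrt d$ | $d^{2/3}$ | $d^{1/3}\epsilon^{-2/3}$ |

The bound holds for finite sums under arbitrary adaptive sampling (Theorem 2). With fresh samples we obtain a stronger tradeoff between iterations and samples, and a version for bounded stochastic gradients (Theorem 3).

Our hard function uses the chain of [8] and a shielding "wall" as in [5]. Hiding part of a gradient in rare samples, with smooth cutoffs, comes from the nonconvex lower bounds of Arjevani et al. [13]. The new ingredient is a wall built on binary trees. The information it gives about the solution splits into small, almost orthogonal pieces, which the noise can hide. One of our estimators also borrows dyadic counting from [14] and randomized multilevel debiasing from [15].

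## 3 The Problem

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, where $d\ge2$. We consider
$$\min_{w\in\mathbb B}P(w),$$
where $P:\mathbb R^d\to\mathbb R$ is convex and $\nabla P$ is $H$-Lipschitz. We fix $\epsilon\in(0,1)$ and $H\in[\epsilon,\infty]$. The value $H=\infty$ means that no smoothness bound is assumed. The *error* of a point $\hat w$ is $P(\hat w)-\min_{\mathbb B}P$.

We study two kinds of access to $P$.

**Arbitrary sampling.** Here $P=\frac1n\sum_{i=1}^nf_i$, each $f_i$ is continuously differentiable, and
$$\frac1n\sum_{i=1}^n\|\nabla f_i(w)\|^2\le1\qquad\text{for all }w.$$
A query is a pair $(i,w)$, and it returns $f_i(w)$ and $\nabla f_i(w)$. Only the average has to be convex, as in the analysis of dual-free SDCA with nonconvex losses [16].

**Fresh samples.** A query is a point $w$. It returns an independent random vector $g(w)$ with $\mathbf E\,g(w)=\nabla P(w)$ and $\mathbf E\|g(w)\|^2\le1$. The law of $g(w)$ depends only on $w$. This is the model of [6, 7].

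We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. A tilde hides factors polylogarithmic in $d$, $1/\epsilon$ and the number of queries.

## 4 The Methods

A *method with $T\ge1$ iterations and budget $N$* submits $T$ batches of queries, at most $N$ queries in total, and outputs a point $\hat w\in\mathbb R^d$. Each batch may be any measurable function of earlier answers and a random seed. Queries may lie anywhere in $\mathbb R^d$, and computation and memory are unrestricted.

In the first model this covers $\tau$-nice sampling, bucket sampling [1], learned importance sampling, reuse of examples and variance reduction.

### 4.1 Complexity of known methods

Define
$$K:=\min\Big\{\epsilon^{-2},\ d^{1/3}\epsilon^{-2/3},\ \sqrt{H/\epsilon}\Big\}.$$

**Theorem 1** ([2, 3, 6]; see also [7, Theorem 2]). *In both models, expected error at most $\epsilon/4$ can be reached with $\tilde O(K)$ iterations and budget $\tilde O(\epsilon^{-2})$.*

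Splitting large batches shows that $\tilde O(K+1/(\tau\epsilon^2))$ iterations suffice when each minibatch has at most $\tau$ queries.

## 5 Limits of Minibatching

We say that a method *fails* on an instance if its error is at least $\epsilon$ with probability at least $4/5$, and its expected error is at least $\epsilon/2$. Throughout, $N\ge\epsilon^{-2}$, $\ell:=\log(2dN)$, and $c>0$ is a sufficiently small absolute constant.

### 5.1 Arbitrary sampling

**Theorem 2.** *Let $n\ge100N\ell$. In the arbitrary sampling model, every method with budget $N$ and*
$$T\le\frac c{\ell^4}\min\Big\{K,\ \frac{d^{2/3}}{(N\epsilon^2)^{1/3}}\Big\}$$
*iterations fails on some instance.*

### 5.2 Fresh samples

**Theorem 3.** *Consider a method with budget $N$ and $T$ iterations in the fresh sample model.*

*(a) It fails on some instance if*
$$T\le\frac c{\ell^4}\min\Big\{K,\ \frac{d^{2/3}}{(N\epsilon^2)^{1/6}}\Big\}.$$

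*(b) It fails on some instance with $\|g(w)\|\le1$ almost surely if*
$$T\le\frac c{\ell^4}\min\Big\{K,\ \frac{d^{2/3}}{(N\epsilon)^{2/9}}\Big\}.$$

For example, let $H=\infty$ and $\epsilon=d^{-\kappa}$ for a fixed $\kappa>1/4$. By part (a), finishing in $\tilde O(\sqrt d)$ iterations requires $\tilde\Omega(d/\epsilon^2)$ samples. By part (b), Theorem 1 is optimal even for bounded stochastic gradients when $d\ge\epsilon^{-8/3}$.

### 5.3 The critical minibatch size

**Corollary 4.** *Assume $K\le d^{2/3}$, which holds whenever $d\ge\epsilon^{-2}$. Let*
$$\boxed{\ \tau^*:=\frac1{K\epsilon^2}=\max\Big\{1,\ \frac1{d^{1/3}\epsilon^{4/3}},\ \frac1{H^{1/2}\epsilon^{3/2}}\Big\}\ }$$
*and consider reaching expected error $\epsilon/4$ with minibatches of size $\tau$.*

*(a) If $\tau\le\tau^*$, then $\tilde O(1/(\tau\epsilon^2))$ iterations suffice. This is linear speedup.*

*(b) If $\tau=A\tau^*$ with $A\ge1$, then $\tilde\Omega(A^{2/3}/(\tau\epsilon^2))$ iterations are necessary under arbitrary sampling, for large $n$. With fresh samples, $A^{2/3}$ improves to $A^{5/6}$.*

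*Proof.* Part (a) follows from Section 4.1. For (b), a method with $T\le K$ has budget $N=A/\epsilon^2$. Theorems 2 and 3 give $T=\tilde\Omega(KA^{-1/3})$ and $T=\tilde\Omega(KA^{-1/6})$, respectively. These bounds also hold when $T>K$. Substitute $K=A/(\tau\epsilon^2)$. ∎

## 6 The Hard Instance

### 6.1 Idea

The chain forces a method to discover $k$ hidden directions one at a time. The wall makes queries uninformative when their undiscovered part is much longer than $1$. A vector of this length has inner product about $\theta\approx d^{-1/2}$ with each hidden direction. Consecutive links must therefore be offset by $\theta$, and the solution has coordinates of size $k\theta$.

The wall must stay low at the solution. Yet it needs slope at least $\theta$ along any hidden direction, or random queries would detect that direction. Opening the wall along each of the $k$ directions costs height $k\cdot k\theta\cdot\theta$, which limits $k$ to $\sqrt d$.

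Opening it along their normalized *sum* costs only $\sqrt k\cdot k\theta\cdot\theta$, which allows $k\approx d^{2/3}$. However, the gradient then reveals the sum once part of the chain is known. We open the wall along all dyadic partial sums. Each opening then changes the gradient by only about $\theta$, and we put these changes into rare samples.

### 6.2 The forest

Take $G$ complete binary trees of height $h\ge0$, where $G$ is a power of two. They have $k=G2^h$ leaves and $m<2k$ nodes. Number the nodes in post-order, tree after tree, so that the subtree of node $j$ is an interval $[j^-,j]$. A node is *internal* if its height is at least $1$.

Let $e_1,\dots,e_m$ be a uniformly random orthonormal system in $\mathbb R^d$. Write $v_1,\dots,v_k$ for the vectors $e_j$ at the leaves, in order. Define
$$a_j:=\begin{cases}e_j&\text{if $j$ is a leaf},\\ e_j+(a_{j'}+a_{j''})/\sqrt2&\text{if $j$ has children $j',j''$}.\end{cases}$$
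A node of height $s$ has $\|a_j\|^2=s+1$, so $\|a_j\|\le b:=\sqrt{h+1}$. Let $\Pi_j$ be the projector onto $\{e_1,\dots,e_j\}^\perp$, and put
$$\rho_j(w):=\sqrt{1+\|\Pi_jw\|^2}.$$

The parameter $\theta>0$ will satisfy
$$k\theta\ge\tfrac1{30},\qquad 800\,\theta^2k^{3/2}G^{1/2}\le1,\qquad \theta\ge16\ell/\sqrt d.\tag{1}$$
These conditions imply $m\theta^2\le1/400$, $m\le d/2$, $\theta b\le1$ and $b^2\le2\ell$.

### 6.3 The objective

For $0\le j\le m$ define the wall
$$V_j(w):=\min_{\lambda\in\mathbb R^j}\ \sqrt{1+\Big\|w-\sum_{t\le j}\lambda_ta_t\Big\|^2}+4\theta\|\lambda\|_1.\tag{2}$$
With $\Delta_k$ the probability simplex, define the chain
$$C(w):=\frac{10}k\max_{q\in\Delta_k}\Big\{\sum_lq_l\sigma_l(w)-\tfrac14\|q\|^2\Big\},\qquad \sigma_l(w):=\frac{\langle v_l,w\rangle}{100\theta}+2k-l.$$
We combine them through $\Phi(\gamma,\omega):=2\omega+\sqrt{\omega^2+(\gamma-\omega)_+^2}$, defined for $\omega>0$:
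$$F_j:=\Phi(C,V_j),\qquad F:=F_m.$$
The objective is
$$P(w):=\epsilon F(Rw),\qquad R:=200\,\theta bk^{3/2}.\tag{3}$$

### 6.4 The noise

Fix a $C^1$ function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put
$$D_j(w):=\beta\Big(\frac{\langle e_j,w\rangle}{\theta\rho_j(w)}\Big)\big(F_j(w)-F_{j-1}(w)\big),\qquad F^\flat:=F-\sum_{j\text{ internal}}D_j.$$
We describe the oracles for $F$; they are then rescaled as in (3). We will have $k\le N$.

**Arbitrary sampling.** For each internal node $j$, of height $s$, independently choose a uniformly random set $S_j\subseteq\{1,\dots,n\}$ of size $\lfloor nk/(40Nh2^s)\rfloor$. Let $p_s:=|S_j|/n$. Since $n\ge40Nh$,
$$\frac k{80Nh2^s}\le p_s\le\frac k{40Nh2^s}.\tag{4}$$
The losses are
$$f_i:=F^\flat+\sum_{j\text{ internal}}\frac{\mathbf 1[i\in S_j]}{p_{\mathrm{height}(j)}}D_j,$$
and their average is $F$.

**Fresh samples.** Let $L:=\log_2k$ and $p:=G/(40N(L+1))$. For each query $w$ and each height $s\ge1$, independently do the following.

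1. List the nonzero vectors $\nabla D_j(w)$ of height $s$, in order of $j$, as $x_1,\dots,x_r$.
2. Draw $U$ uniformly from $\{0,\dots,k-1\}$. For $0\le\alpha\le L$, let $r_\alpha$ be the largest integer at most $r$ that is congruent to $U$ modulo $2^\alpha$, replaced by $0$ if negative. Put $r_{L+1}:=0$.
3. Draw independent Bernoulli variables $B_\alpha$ with means $\pi_\alpha:=\min\{1,2^\alpha p\}$, and set
$$Y_s:=\sum_{\alpha=0}^L\frac{B_\alpha}{\pi_\alpha}Z_\alpha,\qquad Z_\alpha:=\sum_{r_{\alpha+1}<t\le r_\alpha}x_t.$$

The oracle returns $g(w):=\nabla F^\flat(w)+\sum_sY_s$. It is unbiased because $r=r_0\ge\dots\ge r_{L+1}=0$. Each $Z_\alpha$ has at most $2^\alpha$ terms.

Suppose one vector is appended to the list. If $r+1\not\equiv U\pmod{2^\alpha}$, then $r_\alpha$, $r_{\alpha+1}$ and $Z_\alpha$ do not change. Hence $Y_s$ changes only if
$$B_\alpha=1\ \text{ and }\ r+1\equiv U\pmod{2^\alpha}\quad\text{for some }\alpha.\tag{5}$$
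This event has probability at most $\sum_\alpha2^{-\alpha}\pi_\alpha\le G/(40N)$.

## 7 Conclusion

When $K\le d^{2/3}$, no sampling and no method extends linear speedup beyond minibatches of size $\tilde O(\tau^*)$.

The results have three limitations. The individual losses in Theorem 2 are not required to be convex. We give no matching upper bound when the second term in Theorem 2 or 3 is the smaller one. Finally, the proof relies on noise and on a limited budget, so it gives nothing beyond $\sqrt d$ for exact gradients.

## 8 Proof of Theorems 2 and 3

### 8.1 Four lemmas

We assume (1) throughout this subsection. The vectors $a_1,\dots,a_j$ form a basis of $\operatorname{span}(e_1,\dots,e_j)$, so (2) has a unique minimizer $\lambda$. Write
$$u_j:=w-\sum_{t\le j}\lambda_ta_t,\qquad \nu_j:=\sqrt{1+\|u_j\|^2},\qquad y_j:=u_j/\nu_j.$$
The minimizer is characterized by
$$\langle a_t,y_j\rangle\in4\theta\,\partial|\lambda_t|\qquad(t\le j).\tag{6}$$

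The first lemma collects basic properties.

**Lemma 5.**

*(a) $V_j$ is convex and $1$-smooth, $\nabla V_j(w)=y_j$, and*
$$V_j(w+x)\le V_j(w)+\langle y_j,x\rangle+\frac{\|x\|^2}{2\nu_j}\qquad\text{for all }x.\tag{7}$$

*(b) $|\langle e_t,y_j\rangle|\le10\theta$ for $t\le j$, and $\rho_j\le\nu_j\le\min\{2\rho_j,V_j\}$.*

*(c) $F$ is convex, $F\ge3$, $\|\nabla F\|\le6$, and $\nabla F$ is $O(1/(k\theta^2))$-Lipschitz.*

*(d) There is a point $z$ with $\|z\|=R$ and $F(z)\le6$.*

*Proof.* (a) Partial minimization preserves convexity. To obtain (7), use the same $\lambda$ at $w+x$ and apply $\sqrt{\nu^2+\delta}\le\nu+\delta/(2\nu)$. Convexity, (7) and $\nu_j\ge1$ give the other claims.

(b) By (6) and the definition of $a_t$, we have $|\langle e_t,y_j\rangle|\le4\theta(1+\sqrt2)\le10\theta$. Since $\Pi_ju_j=\Pi_jw$,
$$\nu_j^2=\rho_j^2+\nu_j^2\sum_{t\le j}\langle e_t,y_j\rangle^2.$$
The sum is at most $100m\theta^2\le1/4$. The bound $\nu_j\le V_j$ is immediate from (2).

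(c) Let $(\eta_1,\eta_2)$ be the unit vector in the direction $((\gamma-\omega)_+,\omega)$. Then
$$\partial_\gamma\Phi=\eta_1\in[0,1],\qquad \partial_\omega\Phi=2+\eta_2-\eta_1\in[1,3].$$
The function $\Phi$ is convex, because the Euclidean norm of a pair of nonnegative convex functions is convex. It is nondecreasing in both arguments, so $F$ is convex. Also $F\ge3V_m\ge3$.

Normalization is $1/\omega_0$-Lipschitz on vectors of norm at least $\omega_0$. Therefore
$$\|\nabla\Phi(\gamma,\omega)-\nabla\Phi(\gamma',\omega')\|\lesssim\frac{|\gamma-\gamma'|+|\omega-\omega'|}{\min\{\omega,\omega'\}}.\tag{8}$$
The maximizer $q$ in the chain is the projection of $2\sigma(w)$ onto $\Delta_k$, and $\nabla C=(10k\theta)^{-1}\sum_lq_lv_l$. Thus $\|\nabla C\|\le3$, and $\nabla C$ is $O(1/(k\theta^2))$-Lipschitz. The chain rule, (8) and $k\theta^2\le1$ give the bounds on $\nabla F$.

(d) Take $z:=-200\theta k2^{h/2}\sum_{j\text{ root}}a_j$. Then $\|z\|=R$ and $\langle v_l,z\rangle=-200\theta k$ for every $l$, so $C(z)\le0$. Using only the roots in (2),
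$$V_m(z)\le1+800\theta^2k2^{h/2}G=1+800\theta^2k^{3/2}G^{1/2}\le2.$$
Hence $F(z)=3V_m(z)\le6$. ∎

The second lemma is the main estimate. It shows that the hidden pieces are small and almost orthogonal at every point.

**Lemma 6.** *There is $\Lambda\lesssim\theta b^2$ such that, for every $w$, every height $s$ and all real numbers $\mu_j$,*
$$\Big\|\sum_{\mathrm{height}(j)=s}\mu_j\nabla D_j(w)\Big\|\le\Lambda\Big(\sum_{\mathrm{height}(j)=s}\mu_j^2\Big)^{1/2}.$$

*Proof.* Fix $j$ of height $s$, and let $E$ be the projector onto $\operatorname{span}(e_{j^-},\dots,e_j)$. We show that
$$\|E\nabla D_j\|\lesssim\theta b^2,\qquad \|(I-E)\nabla D_j\|\lesssim\theta^2b^22^{s/2}.\tag{9}$$
This suffices. The $k/2^s$ projectors of height $s$ have mutually orthogonal ranges, so the first parts contribute $O(\theta b^2)\|\mu\|$. By Cauchy–Schwarz the second parts contribute $O(\theta^2b^2\sqrt k)\|\mu\|$, and $\theta\sqrt k\le1$.

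We may assume $|\langle e_j,w\rangle|\le2\theta\rho_j$, since otherwise $D_j$ vanishes near $w$. Write $\lambda,\nu,y$ for the quantities associated with $V_j(w)$, and $\lambda',\nu',y'$ for those associated with $V_{j-1}(w)$.

*Step 1: the change is small.* Among $a_1,\dots,a_j$, only $a_j$ has a component along $e_j$. By Lemma 5(b),
$$|\lambda_j|=|\langle e_j,w\rangle-\nu\langle e_j,y\rangle|\le12\theta\nu.$$
So $x_0:=\lambda_ja_j$ has norm at most $12\theta b\nu$. The vector $(\lambda_1,\dots,\lambda_{j-1})$ is optimal for $V_{j-1}(w-x_0)$, with the same residual $u_j$. By (7), the convex function
$$\psi(x):=V_{j-1}(w-x_0+x)-V_{j-1}(w-x_0)-\langle y,x\rangle$$
satisfies $0\le\psi(x)\le\|x\|^2/(2\nu)$.

By (6), $\langle y,x_0\rangle=4\theta|\lambda_j|$, which gives $\psi(x_0)=V_{j-1}(w)-V_j(w)$. Moreover $\nabla\psi(x_0)=y'-y$, and for $\|x\|=\|x_0\|$,
$$\langle\nabla\psi(x_0),x\rangle\le\psi(x_0+x)\le2\|x_0\|^2/\nu.$$
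If $x_0=0$, then $y'=y$. In all cases we obtain
$$0\le V_{j-1}-V_j\le72\theta^2b^2\nu,\qquad \|y-y'\|\le24\theta b.\tag{10}$$

*Step 2: the change is smaller outside the subtree.* Put $X:=(1/\nu,(I-E)y)$ and $X':=(1/\nu',(I-E)y')$. Then $\|X\|^2=1-\|Ey\|^2$, and likewise for $X'$. Also
$$\nu X-\nu'X'=\Big(0,\ -\sum_{t<j^-}(\lambda_t-\lambda_t')a_t\Big).$$
By (6) and the monotonicity of $\partial|\cdot|$, we have $\langle\nu X-\nu'X',X-X'\rangle\le0$. Expanding this inequality gives
$$\|X-X'\|^2\le\frac{|\nu-\nu'|}{\nu+\nu'}\,\Big|\|Ey\|^2-\|Ey'\|^2\Big|.$$
On the other hand, the first coordinate and the components in the range of $\Pi_j$ give
$$\|X-X'\|\ge\rho_j\Big|\frac1\nu-\frac1{\nu'}\Big|\ge\frac{|\nu-\nu'|}{2(\nu+\nu')},$$
where we used $\nu\le2\rho_j$. Lemma 5(b) gives $\|Ey\|\le10\theta\,2^{(s+1)/2}$. Combining these bounds with (10),
$$\|(I-E)(y-y')\|\le\|X-X'\|\le2\Big|\|Ey\|^2-\|Ey'\|^2\Big|\lesssim\theta^2b^22^{s/2}.\tag{11}$$

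*Step 3: the product rule.* By (8), (10) and Lemma 5(b),
$$|F_j-F_{j-1}|\lesssim\theta^2b^2\rho_j,\qquad \nabla(F_j-F_{j-1})=\partial_\omega\Phi(C,V_j)\,(y-y')+O(\theta^2b^2).$$
The gradient of the cutoff factor in $D_j$ is a multiple of $e_j$ of size $O(1/(\theta\rho_j))$, plus a vector of norm $O(1/\rho_j)$. Together with (10) and (11), this proves (9). ∎

The third lemma describes what a query can see when $e_1,\dots,e_J$ are known. Call $w$ *$J$-typical* if
$$|\langle e_j,w\rangle|\le\theta\rho_m(w)\ \text{ for all }j>J,\qquad |\langle a_j,w\rangle|\le\theta\rho_m(w)\ \text{ whenever }j^->J.$$
Call node $j$ *open* if $j^-\le J<j$. Open nodes are internal, and there is at most one of each height.

Let $v_{l_0}$ belong to the first leaf after node $J$, with $l_0=k$ if there is no such leaf. Let $C^J$ be the chain with $q$ restricted to its first $l_0$ coordinates. Define $F_j^J$ and $D_j^J$ by using $C^J$ in place of $C$. These functions depend only on $e_1,\dots,e_j$ and $v_1,\dots,v_{l_0}$. We write $\doteq$ for equality of both values and gradients at $w$.

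**Lemma 7.** *Let $w$ be $J$-typical. Then:*

*(a) $F_j\doteq F_j^J$ and $D_j\doteq D_j^J$ for all $j$.*

*(b) $D_j\doteq0$ if $j>J$ and $j$ is not open.*

*(c) $F^\flat\doteq F_J^J-\sum_{j\le J,\ j\text{ internal}}D_j^J$.*

*(d) If the last leaf comes after $J$, then $F(w)\ge7.5$.*

*Proof.* Write $\rho=\rho_m(w)$, and recall that $V_j\ge\rho$ for all $j$.

(a) If the maximizer $q$ is supported on $\{1,\dots,l_0\}$, then $C\doteq C^J$. Otherwise $q_l>0$ for some $l>l_0$, and optimality of $q$ gives $\sigma_l\ge\max_{l'}\sigma_{l'}-\frac12$. Typicality gives $\sigma_{l_0}-\sigma_l\ge1-\rho/50$, so $\rho\ge25$. Hence
$$C^J\le C\le\frac{10}k\Big(\sigma_l+\frac12\Big)\le\frac\rho{10}+20<\rho\le V_j.$$
Since $\Phi(\gamma,\omega)=3\omega$ for $\gamma\le\omega$, we get $F_j\doteq3V_j\doteq F_j^J$. The claim for $D_j$ follows.

(b) Here $j^->J$. Pad the minimizer for $V_{j^--1}(w)$ with zeros. For $t\in[j^-,j]$, the vector $a_t$ is orthogonal to $e_1,\dots,e_{j^--1}$, so
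$$|\langle a_t,y_{j^--1}\rangle|=|\langle a_t,w\rangle|/\nu_{j^--1}\le\theta.$$
By (6), the padded vector is optimal for both $V_{j-1}(w)$ and $V_j(w)$. Thus $V_j\doteq V_{j-1}$.

(c) For $j>J$, the cutoff in $D_j$ has value $1$ and gradient $0$. By telescoping, $F-\sum_{j>J}D_j\doteq F_J$. Leaves after $J$ contribute nothing by (b). Now apply (a).

(d) Typicality gives $\sigma_k\ge k-V_m/100$. Hence $C\ge\frac{10}k(\sigma_k-\frac14)\ge7.5-V_m/10$. Finally, $\Phi(\gamma,\omega)\ge\gamma+\omega$. ∎

The last lemma shows that the hidden directions are discovered slowly.

**Lemma 8.** *Run a method with budget $N$ and $T\le k/2$ iterations against either oracle of Section 6.4. With probability at least $4/5$ over the instance and the run, its output satisfies $F(\hat w)\ge7.5$.*

*Proof.* We define a simulated run, which uses the same randomness as the real one. It maintains a frontier $J$, initially $0$, and has read only $e_1,\dots,e_J$. In each iteration it receives the batch and takes three steps.

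1. It reads the vectors $e_j$ up to the first leaf after $J$.
2. It decides which open nodes each query *triggers*. Under arbitrary sampling, $(i,w)$ triggers $j$ if $i\in S_j$. With fresh samples, $w$ triggers the open node of height $s$ if (5) holds, where $r$ counts the nonzero vectors $\nabla D_t^J(w)$ of height $s$ with $t\le J$. It then reads the vectors up to the largest triggered node.
3. It answers by the formulas of Section 6.4, with $F^\flat$ replaced by the expression in Lemma 7(c). It replaces $D_j$ by $D_j^J$ if $j\le J$ or the query triggers $j$, and by $0$ otherwise.

The new frontier is the last index read. The answers use only vectors that have been read. By Lemma 7 and the observation at (5), the simulated answer to a $J$-typical query equals the real answer.

*All queries are typical.* Condition on all randomness other than the vectors $e_j$. The simulation reads these in order, and decides whether to continue from those already read. So at the start of an iteration the queries are determined, while the unread vectors form a uniformly random orthonormal system in the range of $\Pi_J$. This range has dimension at least $d/2$.

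For a uniform unit vector $\xi$ in dimension $D$ and a fixed $x$, we have $\mathbf{Prob}(|\langle\xi,x\rangle|>\delta\|x\|)\le2e^{-D\delta^2/2}$ [17]. Typicality involves at most $2m$ vectors. Each is a fixed combination of unread vectors and has norm at most $b$. Thus all their inner products with a given query $w$ are at most $\theta\rho_J(w)/2$ in absolute value, except with probability
$$4m\exp\big(-d\theta^2/(16b^2)\big)\le4me^{-8\ell}.$$
On this event $\rho_m^2\ge\rho_J^2(1-m\theta^2/4)\ge\rho_J^2/4$, so $w$ is $J$-typical. Apply this to every query, and to the output with the final frontier. All of them are typical except with probability $4m(N+1)e^{-8\ell}\le1/10$.

*Few leaves are read.* Step 1 reads at most $T\le k/2$ leaves in total. A trigger at height $s$ adds at most $2^s$ leaves.

Under arbitrary sampling, let $j$ be open at the start of an iteration. The simulation has tested at most $N$ indices for membership in $S_j$. All these tests were negative, since otherwise $e_j$ would have been read. So each query triggers $j$ with conditional probability at most $|S_j|/(n-N)\le2p_s$. By (4), the expected number of added leaves is at most
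$$N\sum_{s=1}^h2p_s2^s\le k/20.$$
With fresh samples, it is at most $N\sum_{s=1}^h\frac G{40N}2^s\le k/20$.

By Markov's inequality, fewer than $k/2$ leaves are added with probability at least $9/10$. In that case the last leaf is unread. When both good events occur, the two runs coincide and Lemma 7(d) applies. ∎

### 8.2 Proof of Theorems 2 and 3

Let $\Gamma$ be the minimum in the statement being proved. In every case $\Gamma\le\min\{K,d^{2/3}\}$. Let $k$ be the smallest power of two with $k\ge2T$. Then
$$k\le4c\,\Gamma/\ell^4,$$
so $k\le\min\{N,d\}$ for small $c$. Set
$$\theta:=\max\Big\{\frac1{30k},\ \frac{16\ell}{\sqrt d}\Big\}.$$
We choose $G$ so that (1) holds, and check that the rescaled instance (3) is admissible. By Lemma 5(c), the smoothness constant of $P$ is
$$O\big(\epsilon R^2/(k\theta^2)\big)=O(\epsilon b^2k^2)\le H$$
for small $c$. Also $\|\nabla P\|\le6\epsilon R$. It remains to bound this quantity and the noise by $1/2$ each.

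**Case $\theta=1/(30k)$.** Take $G=k$ and $h=0$. Then (1) holds, and there are no internal nodes, so there is no noise. Moreover $\epsilon R\lesssim\epsilon\sqrt k\lesssim\sqrt c$.

**Case $\theta=16\ell/\sqrt d$.** Since $\Gamma\le d^{1/3}\epsilon^{-2/3}$,
$$\epsilon R\lesssim\epsilon\,\ell^{3/2}k^{3/2}/\sqrt d\lesssim c^{3/2}.$$
Put $\zeta:=\theta^2k^{3/2}$. Rescaling multiplies gradients by $\epsilon R$, and we have
$$\zeta\lesssim\frac{c^{3/2}\,\Gamma^{3/2}}{\ell^4d},\qquad \epsilon R\Lambda\lesssim\epsilon\,\zeta\,\ell^{3/2}.\tag{12}$$
In particular $800\zeta\le1$ for small $c$.

*Theorem 2.* Take $G=1$, so that (1) holds. For a node $j$ of height $s$, the average of $(\mathbf 1[i\in S_j]/p_s-1)^2$ over $i$ is at most $1/p_s$. Lemma 6, Minkowski's inequality and (4) give
$$\Big(\frac1n\sum_i\|\nabla f_i-\nabla F\|^2\Big)^{1/2}\le\Lambda\sum_{s=1}^h\sqrt{\frac{k}{2^sp_s}}\le\Lambda h\sqrt{80Nh}.$$
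By (12), the rescaled noise is at most a constant times
$$\epsilon\zeta\ell^3\sqrt N\lesssim c^{3/2}\,\frac{\Gamma^{3/2}(N\epsilon^2)^{1/2}}d\le c^{3/2}.$$

*Theorem 3.* Let $G$ be the largest power of two not exceeding $\min\{k,(800\zeta)^{-2}\}$, so that (1) holds. If $G=k$, there is no noise. Otherwise $1/G\lesssim\zeta^2$, and hence $1/p\lesssim N\ell\zeta^2$.

Lemma 6 gives $\|Z_\alpha\|\le\Lambda2^{\alpha/2}$. The noise is the sum of the terms $(B_\alpha/\pi_\alpha-1)Z_\alpha$ over all heights and all $\alpha$. Given the offsets $U$, these terms are independent and centered, and those with $\pi_\alpha=1$ vanish. Therefore
$$\mathbf E\|g-\nabla F\|^2\le\frac{h(L+1)\Lambda^2}p,\qquad \|g-\nabla F\|\le\frac{h\Lambda}p\sum_{\alpha\ge0}2^{-\alpha/2}\le\frac{4h\Lambda}p.$$
In part (a), the rescaled root mean square noise is at most a constant times
$$\epsilon\zeta^2\ell^3\sqrt N\lesssim c^3\,\frac{\Gamma^3(N\epsilon^2)^{1/2}}{d^2}\le c^3.$$
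In part (b), the rescaled noise is surely at most a constant times
$$\epsilon\zeta^3\ell^{7/2}N\lesssim c^{9/2}\,\frac{\Gamma^{9/2}N\epsilon}{d^3}\le c^{9/2}.$$

Thus, for small $c$, every realization of the instance is admissible. By Lemma 8 and averaging, there is a fixed realization on which $P(\hat w)\ge7.5\epsilon$ with probability at least $4/5$. By Lemma 5, $\min_{\mathbb B}P\le6\epsilon$ and $P\ge3\epsilon$ everywhere. So the error is at least $1.5\epsilon$ with probability at least $4/5$, and the expected error is at least
$$\Big(\tfrac45\cdot7.5+\tfrac15\cdot3-6\Big)\epsilon=0.6\,\epsilon.$$
The method therefore fails on this instance. ∎
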